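# Stable openness of Hölder mappings: the exact dimension condition, and optimality conditions for generic Hölder data

Claude

*Autonomous unpublished manuscript*

Let $X$ be a complete metric space and $0<\alpha<1$. We prove that some $\alpha$-Hölder mapping of $X$ into $R^m$ has a value surviving all small perturbations in the Hölder norm if and only if $X$ contains a compact Ahlfors regular set of dimension greater than $\alpha m$. In that case every mapping in an open dense set is open at some point with the rate $r^\alpha$, and remains so under small perturbations. On a compact Ahlfors regular set of dimension greater than $\alpha m$ we deduce an error bound and an exact penalty condition of optimality. These hold for an open dense set of systems of $m$ Hölder constraints and almost every feasible right-hand side.

## 1. Introduction

Open mapping theorems are a standard source of optimality conditions. Much of their strength comes from stability: the openness provided by the theorems of Lyusternik, Graves and Milyutin [14], [9] persists when a mapping with a small Lipschitz constant is added. There are extensions to continuous and set-valued mappings, for instance those of Halkin [15] and Frankowska [11]. Khanh and Luan [19] showed that Halkin's assumptions keep the data close to the Lipschitz class, and they sought a theory suited to Hölder data.

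The theorem in [19] imposes a descent condition on Hölder subgradients and spreads it to nearby points by semicontinuity. These hypotheses turn out to be incompatible (Remark 2.1). So a prior question has to be answered. When can $m$ equations with $\alpha$-Hölder data be stably solvable at all?

The main result of this paper, Theorem 4.2, answers this for every complete metric space $X$ and every $0<\alpha<1$. The following are equivalent:

- $X$ contains a compact Ahlfors regular set of dimension greater than $\alpha m$.
- For some $F\in C^\alpha(X,R^m)$ the equation $F(x)=0$ remains solvable under all perturbations of small $C^\alpha$ norm.
- For each $F$ in an open dense subset of $C^\alpha(X,R^m)$ there are a point $x_0$ and $\kappa>0$ such that $F+H$ maps the ball of radius $r$ about $x_0$ over the ball of radius $\kappa r^\alpha$ about $(F+H)(x_0)$, for all $r\le1$ and all $H$ with Hölder constant at most $\kappa$.

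With $n$ real unknowns the classical requirement $m\le n$ thus becomes $m<n/\alpha$. There may be more equations than unknowns, and the case of equality is excluded. Section 3 proves sufficiency, together with a theorem of Sard type. Section 4 proves necessity. Section 5 applies the results to constrained minimization.

Three earlier lines of work should be compared with this.

Firstly, by Alexandroff's theorem a separable metric space admits a continuous mapping into $R^m$ with a value stable under uniformly small perturbations exactly when its topological dimension is at least $m$ [16, Chapter VI]. Theorem 4.2 is the Hölder counterpart. The dimension that appears is the modified lower dimension of Fraser and Yu [13].

Secondly, surjections without stability are governed by Hausdorff dimension. By the theorem of Keleti, Máthé and Zindulka [18], a compact space of Hausdorff dimension greater than $\alpha m$ has an $\alpha$-Hölder mapping onto an $m$-cube. Badger and Palmer [4] and Shchepin [22] construct surjections of the $n$-cube onto the $m$-cube with the critical exponent $n/m$. By our theorem, for $n<m$ no mapping with this exponent has a stable value. Nor does positive Lebesgue measure of the domain guarantee stable values (Example 4.1). Typical Lipschitz images have been studied in the topology of uniform convergence [6], whereas here the Hölder norm is essential.

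Thirdly, the closest result we know is due to Antunović, Peres and Vermesi [2]. For $m\ge2$ and each $\alpha<1/m$ they construct a particular $\alpha$-Hölder curve that fills an open set after Brownian motion is added. We obtain an open dense set of stable mappings on general domains, and a converse that includes the endpoint.

Several tools are borrowed. The iteration of overlapping covers is that of [2] and of blenders [7]. An energy estimate followed by independent random perturbations is the scheme of Moreira and Yoccoz [21], and energy estimates for random series are classical [17]. In Section 4 we use random orderings as in [8], [20], and a sparse cover of the kind introduced in [3].

## 2. Stable values of Hölder mappings

Throughout, $(X,d)$ is a nonempty metric space, $0<\alpha<1$, and $R^m$ has the maximum norm $|\cdot|$. Closed balls are written $B(x,r)$ in $X$ and $Q(y,t)$ in $R^m$. A set is $r$-separated if its distinct points are at distance greater than $r$. For $F\colon X\to R^m$ put

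$$[F]=\sup_{x\ne x'}\frac{|F(x)-F(x')|}{d(x,x')^\alpha},\qquad \|F\|=\max\{[F],\|F\|_\infty\}.$$

The mappings of finite norm form the Banach space $C^\alpha(X,R^m)$. By McShane's extension and truncation in each coordinate, a mapping given on a subset extends to $X$ without increase of $[F]$ or $\|F\|_\infty$.

DEFINITION 2.1. A point $y$ is a *stable value* of $F$ if $y\in(F+H)(X)$ whenever $\|H\|$ is small enough. The mapping $F$ is *stably open at* $x_0$ if there is $\kappa>0$ such that

$$(F+H)(B(x_0,r))\supset Q\big((F+H)(x_0),\kappa r^\alpha\big)\quad\text{for } 0<r\le1,\ [H]\le\kappa .$$

In the latter case $F(x_0)$ is a stable value, and $F+G$ is stably open at $x_0$ whenever $[G]\le\kappa/2$.

DEFINITION 2.2. A nonempty compact metric space is *$s$-regular* (Ahlfors regular of dimension $s$) if it carries a Borel measure $\mu$ with $C^{-1}r^s\le\mu(B(x,r))\le Cr^s$ for all $x$ and $0<r\le1$. We write $\dim_{ML}X$ for the supremum of all $s\ge0$ such that $X$ has an $s$-regular subset.

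For complete spaces it follows from [5, Theorem 3.3] that this is the modified lower dimension of [13]. We shall use only Definition 2.2. A convex body in $R^n$ is $n$-regular and has $\dim_{ML}=n$.

In an $s$-regular space, comparison of measures gives two facts for $\rho\le r\le1$. A $\rho$-separated subset of a ball of radius $r$ has at most $C(r/\rho)^s$ points. At least $c(r/\rho)^s$ balls of radius $\rho$ are needed to cover such a ball.

REMARK 2.1. We explain why [19, Theorem 3.1] supplies no open mappings. Let $f$ be the first component of the mapping considered there, and put

$$f_\alpha(x;v)=\limsup_{t\downarrow0}t^{-\alpha}\big(f(x+tv)-f(x)\big).$$

When the Hölder subgradient $\partial_\alpha f(x)$ is nonempty, $f_\alpha(x;v)$ is the maximum of $\varphi(v)$ over $\varphi\in\partial_\alpha f(x)$ [19, property 2]. Hypothesis (a) gives nonemptiness near $x_0$ in a subspace $L$. Hypothesis (c) gives $v\in L$ with $f_\alpha(x_0;v)<0$. By the semicontinuity (b), $f_\alpha(x;v)<0$ for all $x\in L$ near $x_0$.

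Hence the continuous function $h(t)=f(x_0+tv)$ has right derivative $-\infty$ throughout an interval. Then $h(t)+Mt$ is nonincreasing there for every $M$, which is impossible.

All our perturbations are built in the same way. Fix $0<\varepsilon\le1$ and put

$$a=\varepsilon/C_\alpha,\qquad C_\alpha=\frac{2}{1-5^{-\alpha}}+\frac1{1-5^{\alpha-1}} .$$

A *scale* is an integer power of 5. An *$r$-layer* is a mapping $u\colon X\to R^m$ with $\|u\|_\infty\le ar^\alpha$ and $\operatorname{Lip}u\le ar^{\alpha-1}$. Let $P(\rho,R)$ be the set of sums $\sum u_r$ over the scales $\rho<r\le R$, where each $u_r$ is an $r$-layer. For $A\subset X$ let

$$\psi_{A,r}(x)=\min\{1,\max\{0,\,2-d(x,A)/r\}\},\qquad \psi_{\emptyset,r}=0 .$$

We write $\psi_{z,r}$ when $A=\{z\}$.

LEMMA 2.1. (i) If $u\in P(\rho,R)$, then $[u]\le\varepsilon$ and $\|u\|_\infty\le\varepsilon R^\alpha$. If $\rho>0$, then also $\operatorname{Lip}u\le\varepsilon\rho^{\alpha-1}$.

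(ii) A sum of $r$-layers that vanish outside sets at mutual distances at least $2r$ is an $r$-layer.

(iii) Let $\varphi_i\colon X\to[0,1]$ be $1/r$-Lipschitz, with at most $\chi$ of them nonzero at any point. If $|g_i|\le ar^\alpha/(2\chi)$, then $\sum g_i\varphi_i$ is an $r$-layer.

Proof. With $d=d(x,x')$ we have

$$|u(x)-u(x')|\le\sum_{r\le d}2ar^\alpha+\sum_{r>d}ar^{\alpha-1}d\le C_\alpha a\,d^\alpha .$$

The other bounds in (i) are geometric sums too. In (ii), either at most one summand is nonzero on $\{x,x'\}$, or $d\ge2r$ and the increment is at most $2ar^\alpha\le ar^{\alpha-1}d$. In (iii), at most $2\chi$ terms contribute to an increment. ∎

## 3. Open mapping theorems above the critical dimension

DEFINITION 3.1. A mapping $F\in C^\alpha(X,R^m)$ is *filling*, with constant $\kappa>0$, if for all $x\in X$ and $0<r\le1$ there is a point $y(x,r)$ such that

$$y(x,r)\in(F+H)(B(x,r))\quad\text{whenever } [H]\le\kappa,\ |H(x)|\le\kappa r^\alpha .$$

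Taking $H$ constant, we see that $F(B(x,r))$ then contains $Q(y(x,r),\kappa r^\alpha)$.

LEMMA 3.1. Let $X$ be $s$-regular, $s>\alpha m$, and $c_0>0$. There is $c_1>0$, depending only on $X,\alpha,m,\varepsilon,c_0$, with the following property. Let $0<\rho\le R\le1/2$ and $t>0$. Let $E\subset B(v,R)$ be $\rho$-separated, with

$$\#E\ge c_0(R/\rho)^s,\qquad \#E\ge(R^\alpha/t)^m .$$

Then for every $f\colon E\to R^m$ there is $u\in P(\rho/25,R)$, whose layers vanish outside $B(v,3R)$, such that the closed $t$-neighborhood of $(f+u)(E)$ has volume at least $c_1R^{\alpha m}$.

Proof. For each scale $r\in(\rho/25,R]$ take a maximal $r$-separated subset $E_r$ of $E$. At any point at most $\chi$ of the functions $\psi_{z,r}$, $z\in E_r$, are nonzero, where $\chi$ depends only on $X$. Put

$$u=\sum_r\sum_{z\in E_r}g_{z,r}\psi_{z,r},$$

with independent $g_{z,r}$ uniformly distributed in $Q(0,ar^\alpha/(2\chi))$. By Lemma 2.1, $u$ has the required form.

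For distinct $x,x'\in E$ choose a scale $r$ with $d(x,x')/15<r\le d(x,x')/3$, and a point $z\in E_r$ within $r$ of $x$. Then $\psi_{z,r}(x)=1$ and $\psi_{z,r}(x')=0$. Conditioning on all variables except $g_{z,r}$ gives

$$\Pr\big(|(f+u)(x)-(f+u)(x')|\le t\big)\le Ct^md(x,x')^{-\alpha m}.$$

Write $n=\#E$. Summing over dyadic annuli and using $s>\alpha m$, we get

$$\sum_{x'\ne x}d(x,x')^{-\alpha m}\le C(R/\rho)^sR^{-\alpha m}\le CnR^{-\alpha m}.$$

So for some $u$ the number of ordered pairs, equal or not, whose images are within $t$ of each other is at most

$$n+Cn^2(t/R^\alpha)^m\le C'n^2(t/R^\alpha)^m .$$

By the Cauchy–Schwarz inequality, $(f+u)(E)$ meets at least $(R^\alpha/t)^m/C'$ cells of a grid of side $t$. These cells lie in its $t$-neighborhood. ∎

THEOREM 3.1. *If $X$ is $s$-regular and $s>\alpha m$, the filling mappings form an open dense subset of $C^\alpha(X,R^m)$.*

Proof. If $F$ is filling with constant $\kappa$ and $[G]\le\kappa/2$, then $F+G$ is filling with constant $\kappa/2$ and points $y(x,r)+G(x)$. This proves openness.

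For density we may assume $[F]\le1$, and we find a filling mapping within $\varepsilon$ of $F$. Fix a scale $\theta$ with $7\theta^\alpha\le a$, and positive integers $p,q$ with

$$p(1-\alpha)>\alpha,\qquad qs>\alpha m(p+q+1). \tag{1}$$

Let $\sigma$ be a small scale. The constants $c,C$ below depend neither on $\sigma$ nor on $k$, and all smallness requirements on $\sigma$ are independent of $k$. For $k\ge1$ put

$$r_k=\sigma^{(p+q+1)k},\quad R_k=\theta\sigma r_k,\quad \rho_k=\sigma^{q+1}r_k=\sigma^{-p}r_{k+1},\quad \tau_k=R_k^\alpha .$$

*Step 1: groups of points with nearly equal values.* Let $Z_k$ be a maximal $4r_k$-separated set, and $z\in Z_k$. The ball $B(z,r_k)$ contains a $6\sigma r_k$-separated set of at least $c\sigma^{-s}$ points. Its image under $F$ is covered by $C\sigma^{-\alpha m}$ cubes of side $\tau_k$. So there is a $6\sigma r_k$-separated set $V_{k,z}\subset B(z,r_k)$ with

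$$\#V_{k,z}\ge c\sigma^{\alpha m-s},\qquad \operatorname{diam}F(V_{k,z})\le\tau_k .$$

Choose one point from each $V_{k,z}$, and let $W_k$ be the set of chosen points. Every point of $X$ is within $5r_k$ of $W_k$.

*Step 2: the perturbation.* Put $f_1=F$. We construct $G_k\in P(\rho_k/25,\sigma r_k)$ such that $f_{k+1}=f_k+G_k$ has the following property.

$(\ast)$ For all $w\in W_k$ and $y\in Q(f_k(w),\tau_k)$ there is $w'\in W_{k+1}\cap B(w,3r_k)$ with $|f_{k+1}(w')-y|\le\tau_{k+1}/2$.

Suppose $G_1,\dots,G_{k-1}$ are given. Their ranges of scales are disjoint, so $[f_k]\le2$. For $k>1$, Lemma 2.1 bounds the oscillation of $f_k-F$ on a ball of radius $r_k$ by

$$50\rho_{k-1}^{\alpha-1}r_k=50\sigma^{p(1-\alpha)}r_k^\alpha .$$

By (1) this is at most $\tau_k$ for small $\sigma$. Thus $\operatorname{diam}f_k(V_{k,z})\le2\tau_k$.

Fix $z\in Z_k$, let $w$ be the point chosen in $V_{k,z}$, and put $t=\tau_{k+1}/4$. For $v\in V_{k,z}$ let $E_v$ be a maximal $\rho_k$-separated subset of $W_{k+1}\cap B(v,R_k)$. Since $5r_{k+1}\le\rho_k\le R_k/2$, the balls of radius $2\rho_k$ about its points cover $B(v,R_k/2)$. Hence, by (1) and for small $\sigma$,

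$$\#E_v\ge c_0(R_k/\rho_k)^s=c_0\theta^s\sigma^{-qs}\ge4^m\sigma^{-\alpha m(p+q+1)}=(\tau_k/t)^m .$$

Lemma 3.1 gives $u_v$ such that the $t$-neighborhood $N_v$ of $(f_k+u_v)(E_v)$ has volume at least $c_1\tau_k^m$. For $x\in E_v$ we have $|u_v(x)|\le\tau_k$, $|f_k(x)-f_k(v)|\le2\tau_k$ and $|f_k(v)-f_k(w)|\le2\tau_k$. Therefore $N_v\subset Q(f_k(w),6\tau_k)$.

Take independent vectors $g_v$, $v\in V_{k,z}$, uniformly distributed in $Q(0,7\tau_k)$. A given $y\in Q(f_k(w),\tau_k)$ lies in $N_v+g_v$ with probability at least $14^{-m}c_1$. Choose a $t$-dense subset of this cube with at most $C(\tau_k/t)^m$ points. The probability that one of them lies in none of the sets $N_v+g_v$ is at most

$$C\sigma^{-\alpha m(p+q+1)}\exp(-c\sigma^{\alpha m-s}),$$

which is less than 1 for small $\sigma$. Fix vectors $g_v$ for which all these points are covered. Do this for every $z$, and put

$$G_k=\sum_{z\in Z_k}\ \sum_{v\in V_{k,z}}\big(u_v+g_v\psi_{v,\sigma r_k}\big).$$

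By the choice of $\theta$, $g_v\psi_{v,\sigma r_k}$ is a $\sigma r_k$-layer. All layers belonging to $v$ vanish outside $B(v,2\sigma r_k)$, and these balls are at mutual distances at least $2\sigma r_k$. So $G_k\in P(\rho_k/25,\sigma r_k)$ by Lemma 2.1. On $E_v$ we have $G_k=u_v+g_v$, and $E_v\subset B(w,3r_k)$. Since $2t=\tau_{k+1}/2$, property $(\ast)$ follows.

*Step 3: solving the equation.* The mappings $f_k$ converge uniformly to a mapping $F'$ with $F'-F\in P(0,1)$. Hence $\|F'-F\|\le\varepsilon$. Define $\kappa_0$ by $\kappa_0(3r_k)^\alpha=\tau_{k+1}/2$; it does not depend on $k$.

Suppose that $[H]\le\kappa_0$, $w\in W_k$ and $|(f_k+H)(w)-y|\le\tau_k$. Applying $(\ast)$ to $y-H(w)$ gives $w'\in W_{k+1}\cap B(w,3r_k)$ with $|(f_{k+1}+H)(w')-y|\le\tau_{k+1}$. Iteration produces a Cauchy sequence whose limit lies in $B(w,4r_k)$ and solves $F'+H=y$.

Given $x$ and $r\le1$, let $k$ be least with $9r_k\le r$. Take $w\in W_k\cap B(x,5r_k)$ and set $y(x,r)=f_k(w)$. The ratio $r/r_k$ is bounded, so some $\kappa\in(0,\kappa_0]$, independent of $x$ and $r$, satisfies $2\kappa r^\alpha\le\tau_k$. If $[H]\le\kappa$ and $|H(x)|\le\kappa r^\alpha$, then $|H(w)|\le\tau_k$. Thus $F'+H$ takes the value $y(x,r)$ in $B(x,r)$. ∎

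PROPOSITION 3.1. A filling mapping on a complete space is stably open at a dense set of points.

Proof. Take any $x_0\in X$ and $0<r_0\le1$. Choose $0<\vartheta\le1/2$ with $[F](2\vartheta)^\alpha\le\kappa/3$, and put $r_j=\vartheta^jr_0$. Inductively let $y_j=y(x_j,r_j)$ and choose $x_{j+1}\in B(x_j,r_j)$ with $F(x_{j+1})=y_j$. The limit $\bar x$ satisfies

$$d(\bar x,x_j)\le2r_j,\qquad |F(\bar x)-y_j|\le\kappa r_j^\alpha/3 .$$

Let $[H]\le\kappa/6$ and $|y-(F+H)(\bar x)|\le\kappa r_j^\alpha/3$. Then $H'=H+y_j-y$ satisfies $|H'(x_j)|\le\kappa r_j^\alpha$. By Definition 3.1,

$$y\in(F+H)(B(x_j,r_j))\subset(F+H)(B(\bar x,3r_j)).$$

As $(r_j)$ is geometric, $F$ is stably open at $\bar x\in B(x_0,2r_0)$. ∎

With a weaker rate, openness holds at all points of almost all level sets.

THEOREM 3.2. *Let $X$ be $s$-regular, $s>0$, and let $F$ be filling with constant $\kappa$. There are $\gamma\in(0,1]$ and a set $\Sigma\subset R^m$ of Hausdorff dimension less than $m$ with the following property. For each $y\notin\Sigma$ there is $t_y>0$ such that*

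$$d\big(x,(F+H)^{-1}(y)\big)\le6\big(|F(x)-y|+\|H\|_\infty\big)^\gamma \tag{2}$$

*whenever $[H]\le\kappa$ and $|F(x)-y|+\|H\|_\infty\le t_y$.*

Proof. For $r\le1$ and $0<t\le r^\alpha$, let $N=N(z,r,t)$ consist of the points $y$ within $t$ of $F(B(z,r))$ such that $y\notin(F+H)(B(z,2r))$ for some $H$ with $[H]\le\kappa$ and $\|H\|_\infty\le t$. We estimate $N$ by the usual porosity count. Put $L=\max\{1,[F]\}$ and fix an integer $K\ge6(L+\kappa)/\kappa$.

Divide a cube $D$ of side $\ell\in[Kt,r^\alpha]$ into $K^m$ equal subcubes. We claim that one of them misses $N$. This is clear if the concentric cube of side $\ell/3$ misses $N$. Otherwise take $y\in N$ in that cube, and $x\in B(z,r)$ with $|F(x)-y|\le t$. Define $\rho\le r$ by $(L+\kappa)\rho^\alpha=\ell/3$. Then $t\le\ell/K\le\kappa\rho^\alpha/2$.

Since $y(x,\rho)\in F(B(x,\rho))$, the cube $D'=Q(y(x,\rho),\kappa\rho^\alpha/2)$ lies in $Q(y,\ell/3)\subset D$. Its side is at least $2\ell/K$, so it contains a subcube. For $y'\in D'$, Definition 3.1 applied to $H+y(x,\rho)-y'$ shows that $y'\notin N$. This proves the claim.

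The set $N$ is covered by a bounded number of cubes of side $r^\alpha$. Define $\beta\in(0,m)$ by $K^{m-\beta}=K^m-1$. Iterating the claim, we cover $N$ by $Ct^{\beta-m}$ cubes of side at most $Kt$.

Put $\gamma=\min\{1,\beta/(2s)\}$, $r_n=2^{-n}$ and $t_n=r_n^{1/\gamma}$. Let $N_n$ be the union of the sets $N(z,r_n,t_n)$, with $z$ running through a maximal $r_n$-separated set. It is covered by $Ct_n^{\beta/2-m}$ cubes of side at most $Kt_n$. So $\Sigma=\limsup N_n$ has Hausdorff dimension at most $m-\beta/2$.

If $y\notin\Sigma$, then $y\notin N_n$ for all $n\ge n_0$, say. Put $t_y=t_{n_0}$ and $e=|F(x)-y|+\|H\|_\infty$. The case $e=0$ is trivial. Otherwise choose $n\ge n_0$ with $t_{n+1}<e\le t_n$, and a point $z$ of the $r_n$-separated set within $r_n$ of $x$. Then $F+H$ takes the value $y$ in $B(z,2r_n)$, hence within $3r_n\le6e^\gamma$ of $x$. ∎

## 4. Necessity of the dimension condition

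We now remove all zeros of a given mapping. A random translation suffices when the image has measure zero. At the critical dimension it gives nothing, and $\dim_{ML}$ does not bound the size of the image in any case.

The first lemma gains a small power over random translation on finite sets. The second extends the gain to sets that are small only locally. The theorem then decomposes $X$ into pieces to which the second lemma applies.

LEMMA 4.1. There are a scale $\Lambda\ge25$ and $\delta\in(0,1]$, depending only on $\alpha,m,\varepsilon$, with the following property. Let $\rho$ be a scale, $k\ge1$, $[f]\le3$, and let $E\subset X$ have at most $\Lambda^{k(\alpha m+\delta)}$ points. Then there is $u\in P(\rho,\Lambda^k\rho)$ such that $|f+u|\ge a\rho^\alpha$ on $E$, and all layers of $u$ vanish outside the $2\Lambda^k\rho$-neighborhood of $E$.

Proof. Put $\omega=\frac a{20}25^{-(m+1)}$. Choose $\ell\ge1$ so large that $\theta=5^{-\ell}$ satisfies $2\theta^\alpha<1$ and $(1-2\theta^\alpha)^{-m}\le e^{\omega/2}$. Put $\Lambda=5^{2\ell}$, and choose $\delta\in(0,1]$ with $\Lambda^\delta<e^{\omega/2}$. For $x\in E$ let

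$$p_r(x)=\frac{\#(E\cap B(x,r))}{\#(E\cap B(x,5r))}.$$

For a scale $R$ let $\bar p_R(x)$ be the mean of $p_r(x)$ over the $\ell$ scales $r\in(R/\Lambda,\theta R]$.

*One step.* Let $[g]\le4$ and $w\colon E\to[0,\infty)$. Put $T=aR^\alpha$ and $t=a(R/\Lambda)^\alpha$. We claim that some $u\in P(R/\Lambda,R)$, with layers vanishing outside the $2R$-neighborhood of $E$, satisfies

$$t^{-m}\sum_{|g+u|<t}w\ \le\ e^{\omega/2}\,T^{-m}\sum_{|g|<T}w\Big(1-\frac a{20}\bar p_R\Big). \tag{3}$$

Here and below, sums are taken over points of $E$.

Let $\tilde w=w$ where $|g|<T$, and $\tilde w=0$ elsewhere. Fix a scale $r\in(R/\Lambda,\theta R]$ and a $4r$-separated set $Z\subset E$. With $e_1$ the first coordinate vector, define

$$n(y)=\min_{Z'\subset Z}\ \sum\big\{\tilde w(x):\ |g(x)+ar^\alpha\psi_{Z',r}(x)e_1-y|<t\big\}.$$

The balls $B(z,2r)$, $z\in Z$, are disjoint, so the minimum can be taken in each ball separately. Let $n_z^0(y)$ and $n_z^1(y)$ be the contributions of $B(z,2r)$ when $z\notin Z'$ and when $z\in Z'$, respectively.

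Both functions have integral $(2t)^m\sum_{B(z,2r)}\tilde w$. Both vanish outside $Q(g(z),10r^\alpha)$, because $4(2r)^\alpha+ar^\alpha+t\le10r^\alpha$. Their first moments differ:

$$\int\big(y_1-g_1(z)\big)(n_z^1-n_z^0)\,dy=(2t)^mar^\alpha\sum\tilde w\,\psi_{z,r}.$$

Consequently

$$\int|n_z^1-n_z^0|\,dy\ge(2t)^m\frac a{10}\sum\tilde w\,\psi_{z,r}.$$

Use $2\min\{A,B\}=A+B-|A-B|$, sum over $z$, and add the points outside the balls. This gives

$$\int n(y)\,dy\le(2t)^m\sum\tilde w\Big(1-\frac a{20}\psi_{Z,r}\Big). \tag{4}$$

Now choose $r$ uniformly among the $\ell$ scales, and independently order $E$ uniformly at random. Let $Z$ consist of the points $z$ that come first in $E\cap B(z,4r)$. This set is $4r$-separated. If the first point of $E\cap B(x,5r)$ lies in $B(x,r)$, then it belongs to $Z$, and $\psi_{Z,r}(x)=1$. So the expectation of $\psi_{Z,r}(x)$ is at least $\bar p_R(x)$. We can therefore fix $r$ and $Z$ for which (4) holds with $\bar p_R$ in place of $\psi_{Z,r}$.

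Choose $y\in Q(0,(1-2\theta^\alpha)T)$ at which $n$ does not exceed its mean over this cube, and let $Z'$ attain the minimum defining $n(y)$. Put

$$u=-y\,\psi_{E,R}+ar^\alpha\psi_{Z',r}\,e_1 .$$

This is the sum of an $R$-layer and an $r$-layer. If $x\in E$ and $|g(x)|\ge T$, then $|(g+u)(x)|\ge\theta^\alpha T\ge t$. So the sum on the left of (3) equals $n(y)$, and (3) follows.

*Iteration.* For $0\le j\le k$ put

$$R_j=\Lambda^{k-j}\rho,\qquad w_j=\prod_{i=j}^{k-1}\Big(1-\frac a{20}\bar p_{R_i}\Big),$$

so that $w_k=1$. Start from $f_0=f$. For $j<k$ apply (3) with $g=f_j$, $R=R_j$ and $w=w_{j+1}$, and call the perturbed mapping $f_{j+1}$. We have $f_j-f\in P(R_j,R_0)$, so $[f_j]\le4$ at every step. Combining the $k$ inequalities gives

$$\#\{x\in E:|f_k(x)|<a\rho^\alpha\}\le\Lambda^{-k\alpha m}e^{\omega k/2}\sum w_0 . \tag{5}$$

The product of $p_r(x)$ over all scales telescopes to $1/\#E\ge25^{-k\ell(m+1)}$, and each factor is at most 1. By the inequality of arithmetic and geometric means, the mean of $p_r(x)$ over the $k\ell$ distinct scales used is at least $25^{-(m+1)}$. Hence $w_0\le e^{-\omega k}$.

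The right side of (5) is thus at most $(\Lambda^\delta e^{-\omega/2})^k<1$. The set on the left is empty, and $u=f_k-f$ is as required. ∎

We recall a form of the Lovász local lemma ([1, Lemma 5.1.1], with $x_i=2\Pr(A_i)$). Let finitely many events be determined by independent random variables. Call two events neighbors if they depend on a common variable. If, for each event, its probability and those of its neighbors sum to at most $1/4$, then with positive probability none of the events occurs.

LEMMA 4.2. There are $\eta>0$ and a scale $b\ge25$, depending only on $\alpha,m,\varepsilon$, with the following property. Let $\rho$ be a scale, $[f]\le2$, and let $E\subset X$ satisfy

$$\#(E\cap B(x,b\rho))\le N:=b^{\alpha m+\eta}\quad\text{for all }x\in E .$$

Then $|f+u|\ge22\rho^\alpha$ on $E$ for some $u\in P(\rho,b\rho)$.

Proof. By rescaling we may take $\rho=1$. With $\Lambda,\delta$ from Lemma 4.1, put $\eta=\delta/(4(m+3))$. Fix an integer $h\ge(m+1)^2/\eta$ and a scale $\rho_0$ with $a\rho_0^\alpha\ge22$. For a large integer $k$ put

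$$D=\Lambda^k,\quad b=D^{m+3},\quad R=D\rho_0,\quad M=D^{\alpha m+\delta},$$

$$\lambda_j=7^j25^{-h}b\ \ (0\le j\le h),\quad \chi=hN^{1/h},\quad \tau=\frac{a\lambda_0^\alpha}{2\chi},\quad p=\Big(\frac{2R^\alpha}{\tau}\Big)^m .$$

Since $N\le b^{m+1}$, we have $\chi^{m+1}\le h^{m+1}b^\eta$. So $p\chi N\le Cb^{2\eta}D^{\alpha m}=CD^{\alpha m+\delta/2}$, with $C$ independent of $k$. Also $RM\le\rho_0D^{m+2}$. We fix $k$ so large that

$$4p\chi N\le M,\qquad 6RM\le\lambda_0 . \tag{6}$$

*Step 1: a cover of small multiplicity.* Write $B_E(x,r)=E\cap B(x,r)$. For $0\le j<h$ let

$$E_j=\{x\in E:\ \#B_E(x,\lambda_{j+1})\le N^{1/h}\,\#B_E(x,\lambda_j)\}.$$

These sets cover $E$, because $\lambda_h\le b$. Let $Z_j$ be a maximal $2\lambda_j$-separated subset of $E_j$. For each index $i=(j,z)$ with $z\in Z_j$ put

$$U_i=B_E(z,3\lambda_j),\qquad \varphi_i(x)=\min\{1,\max\{0,\,3-d(x,z)/\lambda_j\}\}.$$

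Every $x\in E$ has an index $i$ with $\varphi_i(x)=1$ and $B_E(x,\lambda_0)\subset U_i$.

Suppose distinct points $z_1,\dots,z_q\in Z_j$ lie within $3\lambda_j$ of one point of $X$. Number them so that $\#B_E(z_1,\lambda_j)$ is least. The sets $B_E(z_l,\lambda_j)$ are disjoint and contained in $B_E(z_1,\lambda_{j+1})$, so $q\le N^{1/h}$. Hence a point of $X$ lies in at most $\chi$ of the balls $B(z,3\lambda_j)$, counted over all indices.

*Step 2: thinning out the near-zeros.* Let $Y=\sum g_i\varphi_i$, with independent $g_i$ uniformly distributed in $Q(0,\tau)$. By Lemma 2.1, $Y$ is a $\lambda_0$-layer. Call $x\in E$ *bad* if $|(f+Y)(x)|<2R^\alpha$. Since some $\varphi_i(x)$ equals 1, this has probability at most $p$.

Let $A_i$ be the event that $U_i$ has more than $M$ bad points. Then $\Pr(A_i)\le p\,\#U_i/M$. If $i=(j,z)$ and $A_{i'}$ is $A_i$ or one of its neighbors, then

$$U_{i'}\subset B_E(z,15\lambda_{h-1})\subset B_E(z,b).$$

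The probabilities of all such events therefore sum to at most $p\chi N/M\le1/4$.

By the local lemma any finite family of the $A_i$ can be avoided. Each $A_i$ is open in the compact product of the cubes $Q(0,\tau)$, so all of them can be avoided at once. Fix such a $Y$. Then every ball $B_E(x,\lambda_0)$, $x\in E$, has at most $M$ bad points.

*Step 3: removing the bad points.* Join two bad points when their distance is at most $6R$. A component of this graph has at most $M$ points. Otherwise it would contain a connected set of $\lfloor M\rfloor+1$ points, all within $6RM\le\lambda_0$ of one of them.

Apply Lemma 4.1 to $f+Y$ on each component, with bottom scale $\rho_0$. The $2R$-neighborhoods of the components are at mutual distances at least $2R$. By Lemma 2.1 the sum $v$ of the resulting perturbations belongs to $P(\rho_0,R)$.

At bad points $|f+Y+v|\ge a\rho_0^\alpha\ge22$. At the other points of $E$ we have $|f+Y+v|\ge2R^\alpha-R^\alpha\ge22$. Finally $u=Y+v\in P(1,b)$, since $1\le\rho_0$ and $R<\lambda_0\le b$. ∎

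THEOREM 4.1. *For all $0<\alpha<1$, $m\ge1$ and $0<\varepsilon\le1$ there is $\eta>0$ with the following property. If $X$ is complete, $\dim_{ML}X\le\alpha m+\eta$ and $F\colon X\to R^m$ has $[F]\le1$, then $F+u$ has no zero for some $u$ with $\|u\|\le\varepsilon$.*

Proof. Take $\eta,b,N$ from Lemma 4.2, and put $r_k=b^{-k}$ for $k\ge0$. Call a nonempty set $A\subset X$ *thick* if, for all $x\in A$ and $k\ge0$, the set $A\cap B(x,2r_k)$ contains a $10r_{k+1}$-separated set of more than $N$ points.

There is no thick set. Indeed, suppose $A$ is thick and let $n=\lfloor N\rfloor+1$. Build a tree of points of $A$ in which each point of generation $k$ has $n$ children, lying within $2r_k$ of it and $10r_{k+1}$-separated. By completeness each branch converges, and its limit is within $3r_k$ of its point of generation $k$.

Two branches whose last common vertex has generation $k$ then have limits at distance between $4r_{k+1}$ and $6r_k$. The limits, with the uniform measure on branches, form an $s$-regular set with $s=\log n/\log b>\alpha m+\eta$. This contradicts the hypothesis.

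Remove the points of $X$ one at a time by transfinite induction. At each stage remove a point $x$ that witnesses, with some $k=k(x)$, that the remaining set is not thick. We obtain a well-ordering of $X$ such that, with $k=k(x)$, every $10r_{k+1}$-separated subset of

$$\{x':x'\ge x\}\cap B(x,2r_k)$$

has at most $N$ points.

Let $X_k=\{x:k(x)=k\}$, and let $E_k$ be a maximal $10r_{k+1}$-separated subset of $X_k$. A ball of radius $r_k$ contains at most $N$ points of $E_k$, as one sees by applying the preceding property to the first of them.

Put $f_0=F$. Lemma 4.2, with $\rho=r_{k+1}$, gives successively $u_k\in P(r_{k+1},r_k)$ such that $f_{k+1}=f_k+u_k$ satisfies

$$|f_{k+1}|\ge22r_{k+1}^\alpha\quad\text{on }E_k .$$

The lemma applies at each step because $f_k-F\in P(r_k,1)$, whence $[f_k]\le2$.

Every point of $X_k$ is within $10r_{k+1}$ of $E_k$, so $|f_{k+1}|\ge2r_{k+1}^\alpha$ on $X_k$. The later perturbations sum to an element of $P(0,r_{k+1})$, which is bounded by $r_{k+1}^\alpha$. Thus $u=\sum u_k$ has $\|u\|\le\varepsilon$, and $F+u$ has no zero on any $X_k$. These sets cover $X$. ∎

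THEOREM 4.2. *Let $X$ be a nonempty complete metric space, $0<\alpha<1$ and $m\ge1$. The following conditions are equivalent:*

(i) $\dim_{ML}X>\alpha m$;

(ii) *some $F\in C^\alpha(X,R^m)$ has a stable value;*

(iii) *the mappings that are stably open at some point form an open dense subset of $C^\alpha(X,R^m)$.*

*If $X$ is compact and these conditions fail, the mappings with nowhere dense image form a residual subset of $C^\alpha(X,R^m)$.*

Proof. Assume (i), and let $A\subset X$ be $s$-regular with $s>\alpha m$. Given $F$, Theorem 3.1 provides an arbitrarily small $G$ on $A$ such that $F|_A+G$ is filling. By Proposition 3.1 this mapping is stably open at some point. Extend $G$ to $X$ with the same norm. Then $F+G$ is stably open at that point as a mapping on $X$. So the set in (iii) is dense, and its openness was noted after Definition 2.1.

Clearly (iii) implies (ii).

If (i) fails, Theorem 4.1 applies for every $\varepsilon$. Applying it to a suitable multiple of $F-y$ shows that the mappings omitting a given value $y$ are dense. Hence (ii) fails. For compact $X$ these mappings also form an open set. Intersecting over all $y$ with rational coordinates proves the last assertion. ∎

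The restriction $\alpha<1$ is needed. The identity of $[0,1]^m$ has values stable under Lipschitz perturbations, although $\dim_{ML}[0,1]^m=m$.

EXAMPLE 4.1. Hausdorff dimension cannot replace $\dim_{ML}$. Let $W$ be the set of $x\in R^n$ with $\inf_{k\ge0}\operatorname{dist}(2^kx,Z^n)>0$. It is null, since almost every orbit of the doubling map is dense in the torus. A familiar argument from Schmidt's game (compare [12, Chapter 14]) shows that $W$ meets every $s$-regular set $A$ with $s>0$.

Indeed, there is $\theta\in(0,1/4)$ such that $A\cap B(x,r/2)$ has two points more than $4\theta r$ apart, for all $x\in A$ and $r\le1$. The union of the nested lattices $2^{-k}Z^n$ with $2^{-k}>4r$ has at most one point in $B(x,2r)$. So the ball of radius $\theta r$ about one of the two points is at distance at least $\theta r$ from this union. Iterating from $r=1$ gives nested balls whose common point lies in $A$ and satisfies $\operatorname{dist}(2^kx,Z^n)\ge\theta^2/4$ for all $k\ge0$.

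Thus a compact set $X\subset R^n\setminus W$ of positive measure has $\dim_{ML}X=0$. On this set no real $\alpha$-Hölder function has a stable value, for any $\alpha<1$.

REMARK 4.1. Let $m\ge2$ and $\alpha<1/m$. Almost surely a Brownian path in $R^m$ has arbitrarily small $\alpha$-Hölder constant on sufficiently short subintervals of $[0,1]$. So its sum with any filling curve maps every subinterval onto a set with interior points. By Theorem 3.1, the space-filling phenomenon of [2] holds for an open dense set of $\alpha$-Hölder drifts.

## 5. Optimality conditions for generic Hölder data

Let $\Omega$ be $s$-regular, for example a convex body in $R^n$ with $s=n$. Let $g_0\in C^\alpha(\Omega,R)$, $g=(g_1,\dots,g_m)\in C^\alpha(\Omega,R^m)$ and $I_0\subset\{1,\dots,m\}$. Consider the problem

$$\begin{aligned}&\text{minimize } g_0(x),\\ &g_i(x)=y_i\quad\text{for } i\in I_0,\\ &g_i(x)\le y_i\quad\text{for } i\in\{1,\dots,m\}\setminus I_0,\\ &x\in\Omega .\end{aligned}\tag{P}$$

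Denote its feasible set by $S(g,y)$, and the largest violation of a constraint at $x$ by

$$\Delta(x)=\max\big\{0,\ |g_i(x)-y_i|\ (i\in I_0),\ g_i(x)-y_i\ (1\le i\le m,\ i\notin I_0)\big\}.$$

The condition below has the form obtained by Warga [23] for analytic data. The passage from an error bound to an exact penalty is standard (see [10]). The new point is that the bound holds for generic Hölder constraints.

THEOREM 5.1. *Suppose that $s\ne\alpha k$ for $k=1,\dots,m$, as is the case when $\alpha m<s$. For every $g$ in an open dense subset of $C^\alpha(\Omega,R^m)$ there are $\nu\in(0,1]$ and a set $\Sigma\subset R^m$ of Hausdorff dimension less than $m$ such that the following holds whenever $y\notin\Sigma$ and $S(g,y)\ne\emptyset$.*

(a) *There are $C,\kappa>0$ such that, for all $x\in\Omega$ and $\|H\|\le\kappa$, the set $S(g+H,y)$ is nonempty and*

$$d\big(x,S(g+H,y)\big)\le C\big(\Delta(x)+\|H\|_\infty\big)^\nu .$$

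(b) *For every $g_0\in C^\alpha(\Omega,R)$ there is $\lambda>0$ such that a feasible point solves* (P) *locally if and only if it is a local minimizer on $\Omega$ of*

$$g_0+\lambda\Delta^{\alpha\nu}.$$

(c) *Replacing $g$ by $g+H$, with $\|H\|\le\kappa$, changes the optimal value by $O(\|H\|_\infty^{\alpha\nu})$.*

Proof. For nonempty $I\subset\{1,\dots,m\}$ write $g_I=(g_i)_{i\in I}$. We require $g_I$ to be filling whenever $\alpha\,\#I<s$. The projections $g\mapsto g_I$ are continuous and open, so by Theorem 3.1 this defines an open dense set.

For such $I$ take $\Sigma_I$ from Theorem 3.2. Let $\gamma$ be the least of the corresponding exponents, or 1 if there are none. If $\alpha\,\#I>s$, put $\Sigma_I=g_I(\Omega)$. This is a compact set of dimension at most $s/\alpha<\#I$. The set $\Sigma$ of all $y$ with $y_I\in\Sigma_I$ for some $I$ then has dimension less than $m$.

Fix $y\notin\Sigma$ with $S(g,y)\neq\emptyset$. Let $\|H\|$ be small, and put $\tilde g=g+H$ and $h=\|H\|_\infty$. Whenever $|\tilde g_I(x)-y_I|+h$ is below a fixed threshold, (2) gives a point $x'$ with

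$$\tilde g_I(x')=y_I,\qquad d(x,x')\le6\big(|\tilde g_I(x)-y_I|+2h\big)^\gamma . \tag{7}$$

For $\alpha\,\#I>s$ this is vacuous, because $y_I$ is at positive distance from $g_I(\Omega)$.

Suppose $e=\Delta(x)+h$ is small, and put $x^0=x$. As long as $x^j\notin S(\tilde g,y)$, let $I_{j+1}$ consist of $I_j$ and the indices of the perturbed constraints violated at $x^j$. Obtain $x^{j+1}$ from $x^j$ by (7) with $I=I_{j+1}$.

At the first step the residual in (7) is at most $e$. At a later step the constraints in $I_j$ hold at $x^j$ with equality, and the newly added ones were satisfied at $x^{j-1}$. So the residual is at most $[\tilde g]\,d(x^{j-1},x^j)^\alpha$. The nonempty sets $I_1,I_2,\dots$ increase strictly, so the process ends after at most $m$ steps. For small $e$ all residuals stay below the threshold, and the total displacement is at most $Ce^\nu$ with $\nu=(\alpha\gamma)^m$.

Starting from a point of $S(g,y)$ shows that $S(\tilde g,y)\ne\emptyset$. Since $\Omega$ is bounded, enlarging $C$ gives (a) for all $x$.

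For (b), let $x_0$ minimize $g_0$ on $S(g,y)\cap B(x_0,2r)$, and let $x\in B(x_0,r)$. A feasible point $x'$ nearest to $x$ lies in $B(x_0,2r)$. By (a) with $H=0$,

$$g_0(x_0)\le g_0(x')\le g_0(x)+[g_0]\,C^\alpha\Delta(x)^{\alpha\nu}.$$

So any $\lambda>[g_0]C^\alpha$ will do. The converse holds because $\Delta$ vanishes on the feasible set.

Finally, $\Delta=0$ on $S(g,y)$ and $\Delta\le h$ on $S(\tilde g,y)$. By (a), used with $H$ and with $0$, the Hausdorff distance between these sets is at most $Ch^\nu$. This gives (c). ∎

REMARK 5.1. If $\alpha\,\#I_0<s$, then for the mappings $g$ of Theorem 5.1 the feasible right-hand sides form a set with interior points, so the theorem is not vacuous. If $I_0\ne\emptyset$ and $\alpha\,\#I_0\ge s$, Theorem 4.1 shows that every problem (P) can be made infeasible by an arbitrarily small change of $g$ in the Hölder norm.

The exponent $\nu$ depends on $g$. We do not claim a rule with linear multipliers, nor a test that decides whether a given mapping is filling.
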